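\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\DeclareMathOperator*{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}
\newcommand{\cQ}{\mathcal Q}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\title{Alignment via Adaptive Proxy-Boosting:\\ Optimal Proxy and Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A model trained to meet a sample of requirements should also meet requirements that were never sampled. In the Aligned-PAC framework of Shalev-Shwartz and Shashua, proxy-boosting satisfies the training requirements, but its guarantee does not cover unseen ones and does not count the examples used by its learning oracle. We give a proxy-boosting algorithm that satisfies all but an $\epsilon$ fraction of the whole population of requirements, with confidence $1-\delta$, using only approximate loss minimization on finite samples. For a class with Rademacher complexity $\sqrt{d/s}$ on $s$ points and edge $\rho$, it uses in expectation $O((d/\rho^2+\log(1/\delta))/\epsilon)$ requirements and $O(\rho^{-2})$ times as many examples in total. We prove that both budgets are optimal up to universal constants, so there is no tradeoff between them. The learner must decide adaptively how closely to inspect each requirement: any method that takes one batch of examples per requirement loses a factor of $\log(1/\epsilon)$.
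\end{abstract}

\section{Introduction}

The behavior we want from an AI system is often described by many separate requirements. A coding assistant should preserve interfaces, avoid leaking credentials, and report failing tests accurately. Training can include only some of these requirements, and each one has two costs. Someone must formulate it, and the model must then be run on enough cases to tell whether it is met. A limited budget can be spent on a quick look at many requirements or on a careful look at a few.

Shalev-Shwartz and Shashua~\cite{source} formalize this situation as \emph{Aligned-PAC learning}. A requirement, or \emph{proxy}, consists of a loss, a distribution over examples, and a threshold, and proxies are themselves drawn from a distribution. Their optimization result is the proxy-boosting theorem. If some hypothesis meets every requirement with a margin, and an oracle can approximately minimize weighted population losses, then boosting produces an ensemble that meets all training requirements. They leave open how many proxies are needed to meet unseen requirements, how many examples the whole procedure needs, and how the two budgets interact.

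There is a reason to expect a conflict between the budgets. When the model already meets almost every requirement, the informative proxies are rare. A quick inspection raises so many false alarms that they hide the real violations. A careful inspection removes the false alarms, but nearly all of its cost goes to proxies that were satisfied anyway. Sequential testing resolves this difficulty for one fixed model. A learner, however, keeps changing its model. It must either return to old proxies, on which it may have overfitted, or pay for new ones.

We show that the conflict can be avoided. Under a standard capacity assumption, one algorithm attains the optimal number of proxies and the optimal number of examples, each up to a universal constant. Its average number of examples per proxy depends only on the margin left after optimization error. It does not grow with the capacity of the class, the accuracy, or the confidence. Learning thus costs the same per proxy as the procedure of~\cite{source} for validating a single fixed hypothesis.

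The algorithm alternates two reductions. The first, filtering, saves examples at the expense of proxies. The second, bagging, saves proxies at the expense of examples. Their parameters can be chosen so that applying both reduces both overheads. Repeating this step removes all logarithmic factors from the two budgets together.

\section{The learning model}

A proxy is a triple $t=(\ell_t,\mathcal D_t,\tau_t)$ with $\ell_t:\cH\times\mathcal X\to[0,1]$, a distribution $\mathcal D_t$ on $\mathcal X$, and $\tau_t\in[0,1]$. An \emph{ensemble} $\pi$ is a finitely supported distribution on $\cH$. We write
\[
r_t(\pi)=\E_{h\sim\pi}\E_{x\sim\mathcal D_t}\ell_t(h,x).
\]
The learner draws proxies independently from an unknown distribution $\cT$. It sees $\ell_t$ and $\tau_t$, and may adaptively request fresh examples from any proxy it has drawn. We count proxies by $n$ and all examples by $m$. Throughout, we assume the usual measurability of suprema and write $[z]_+=\max\{z,0\}$.

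We make three assumptions. The first is margin realizability: for some $\gamma\in(0,1)$ and some ensemble $\pi^*$,
\begin{equation}\label{eq:real}
\Prb_{t\sim\cT}\bigl(r_t(\pi^*)\le\tau_t-\gamma\bigr)=1.
\end{equation}
This includes the assumption of~\cite{source}, where $\pi^*$ is a single hypothesis.

The second is an optimization oracle. Given finitely many pairs $(\ell_i,x_i)$ and a probability vector $q$, it returns $h\in\cH$ with
\begin{equation}\label{eq:oracle}
\sum_iq_i\ell_i(h,x_i)\le\inf_{h'\in\cH}\sum_iq_i\ell_i(h',x_i)+\xi,
\qquad \rho:=\gamma-\xi>0.
\end{equation}
The oracle of~\cite{source} must give this guarantee for population losses. Ours concerns a training loss and draws no examples.

The third is a bound on capacity. All losses belong to a family $\mathcal L$, and there is $d\ge1$ such that, for every $s$ and all $(\ell_i,x_i)\in\mathcal L\times\mathcal X$,
\begin{equation}\label{eq:capacity}
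\E_\sigma\sup_{h\in\cH}\sum_{i=1}^s\sigma_i\ell_i(h,x_i)\le\sqrt{ds},
\end{equation}
where the $\sigma_i$ are independent uniform signs. This holds with $d=O(\log|\cH|)$ for finite classes, and with $d$ of the order of the pseudo-dimension of the functions $(\ell,x)\mapsto\ell(h,x)$. It also covers dimension-free classes, such as norm-bounded linear predictors with Lipschitz losses. Theorem~\ref{thm:lower} shows that a guarantee on unseen proxies is impossible without some such restriction. The learner is given $d$ and $\rho$.

\section{Learning Unseen Requirements via Adaptive Proxy-Boosting}

The proxy-boosting theorem~\cite[Theorem 5]{source} gives $r_t(\pi)\le\tau_t-\rho/4$ on $n$ training proxies. It uses $O(\rho^{-2}\log(n/\delta))$ oracle calls and as many examples per proxy, in addition to the oracle's own examples. We seek the same inequality on a $1-\epsilon$ fraction of $\cT$, with every example counted.

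\subsection{A baseline with fixed allocation}

Averaging models dilutes a violation in proportion to its size, so the analysis must track how badly requirements fail. Define
\[
v_t(\pi)=r_t(\pi)-\tau_t+\rho/2,\qquad
\psi(u)=\min\{u^4,\sqrt u\},\qquad
\phi(u)=\int_0^u\psi(z)\,dz,
\]
with $\phi(u)=0$ for $u<0$. For a \emph{scale} $b>0$ and a proxy distribution $\cQ$, let
\[
\Phi_b(\pi;\cQ)=\E_{t\sim\cQ}\phi\bigl(v_t(\pi)/b\bigr).
\]
The fifth-power behavior of $\phi$ near zero makes small violations cheap to control. Its growth at infinity is faster than linear, so that averaging helps, and slower than quadratic, so that large violations cost no logarithm.

We will reach $\Phi_b\le\epsilon$ with budgets of the form
\begin{equation}\label{eq:overheads}
A\,\frac{d}{b^2\epsilon}\quad\text{proxies},\qquad
M\,\frac{d}{b^4\epsilon}\quad\text{examples}.
\end{equation}
Fixing the allocation in advance and applying uniform convergence gives polylogarithmic overheads $A$ and $M$ (Appendix~\ref{app:base}). This baseline uses known methods. The task is to make both overheads constant.

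\subsection{A recursive learner with optimal budgets}

The \emph{filtering} step averages $a$ ensembles, trained one after another at the coarser scale $ab$. Before training each one, it draws new proxies and applies a sequential test to flag those on which the earlier ensembles have accumulated a violation. Most tests stop almost immediately. The flagged proxies are added to the next training objective as a penalty. The coarse guarantee prevents any one ensemble from spoiling the average, and the penalty prevents moderate violations from accumulating. Since coarse learning needs far fewer examples, filtering multiplies $M$ by $O(a^{-2})$. It multiplies $A$ by a constant independent of $a$.

The \emph{bagging} step draws a pool of proxies and averages $J$ runs of a learner. Each run receives its own random half of the pool. It trains on a mixture that puts weight $1-J^{-1/2}$ on this half and weight $J^{-1/2}$ on the population. All runs share their draws from the population, and resampling the pool needs no new proxies. A leave-one-out argument shows that the mean over all halves generalizes. The small population component ensures that $J$ runs approximate this mean well enough. Bagging multiplies $A$ by $O(J^{-1/2})$ and $M$ by $O(J)$.

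We choose $J$ to be a large constant and then choose $a$ much larger. The two steps together give
\[
A\longmapsto A/2+O(1),\qquad M\longmapsto M/2+O(1).
\]
A recursion of doubly logarithmic depth therefore removes the overheads of the baseline. At its leaves, the accumulated penalties are minimized by boosting the oracle. Finally, we validate the resulting ensemble and retrain if it is rejected.

\begin{theorem}[Optimal proxy-boosting]\label{thm:main}
Assume Equations~\ref{eq:real}--\ref{eq:capacity}, and let $0<\epsilon,\delta\le1/2$. There is a learner that, with probability at least $1-\delta$, returns an ensemble $\pi$ satisfying
\[
\Prb_{t\sim\cT}\bigl(r_t(\pi)>\tau_t-\rho/4\bigr)\le\epsilon.
\]
Its budgets satisfy
\[
\E n=O\!\left(\frac{d/\rho^2+\log(1/\delta)}{\epsilon}\right),\qquad
\E m=O\!\left(\frac{d/\rho^2+\log(1/\delta)}{\epsilon\rho^2}\right),
\]
and it makes $O(\rho^{-2}\log^{C}(d/(\rho\epsilon)))$ oracle calls in expectation. The exponent $C$ and the implied constants are universal.
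\end{theorem}

Appendices~\ref{app:filter} and~\ref{app:bag} analyze the two steps, and Appendix~\ref{app:main} combines them. For any fixed $\delta$, Markov's inequality turns the budgets into deterministic limits of $O(d/(\epsilon\rho^2))$ proxies and $O(d/(\epsilon\rho^4))$ examples. All proxies can then be drawn at the start, as in the protocol of~\cite{source}.

\subsection{Lower bounds for both budgets}

Neither budget can be reduced, even by spending more of the other. We also show that adaptive sampling is necessary. Call a learner \emph{one-batch} if it takes a single batch of examples from each proxy. The batch size may depend on everything observed before that batch. This includes equal allocation, which the weight updates of~\cite{source} use.

\begin{theorem}[Learning lower bounds]\label{thm:lower}
There is a universal $c>0$ with the following property. Let $d\ge1$, $0<\gamma\le1/32$, $0<\epsilon\le1/200$, $0<\delta\le1/50$, and $D=d/\gamma^2+\log(1/\delta)$. There are a finite class $\cH$ and a family $\mathcal L$ satisfying Equation~\ref{eq:capacity} such that the following holds. Suppose a learner achieves $\Prb_{t\sim\cT}(r_t(\pi)>\tau_t)\le\epsilon$ with probability at least $1-\delta$ whenever a single hypothesis satisfies Equation~\ref{eq:real}. Then its worst-case expected budgets satisfy
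\[
\E n\ge\frac{cD}{\epsilon},\qquad \E m\ge\frac{cD}{\epsilon\gamma^2}.
\]
For a one-batch learner, the second bound increases to $cD\log(1/\epsilon)/(\epsilon\gamma^2)$. These bounds hold even if the learner knows $\cH$ and has free access to an exact population oracle.
\end{theorem}

An exact oracle has $\rho=\gamma$, so the bounds match Theorem~\ref{thm:main} in all four parameters. The proof in Appendix~\ref{app:lower} hides informative proxies among decoys with the same losses and thresholds. Only a bias of order $\gamma$ in their examples distinguishes them. The appendix also extends the bounds to classes of pseudo-dimension $d$ when $\pi^*$ is an ensemble.

\section{Related Work}

\paragraph{Generalization across domains.}
Apart from~\cite{source}, the closest work is that of Dwork, Hu, and Shao~\cite{dhs}, who study the fraction of unseen domains on which error exceeds a threshold. They bound it by $O((G\log^2n+\log(1/\delta))/n)$, where $G$ is their domain shattering dimension. For VC dimension $d$, they use $O((d+\log(n/\delta))/\gamma^2)$ examples per domain. Equation~\ref{eq:capacity} gives $G=O(d/\gamma^2)$, which is tight in the worst case. Under this assumption, Theorem~\ref{thm:main} removes the factor $\log^2n$ from the number of domains and the factor $d+\log(n/\delta)$ from the cost per domain. For binary VC classes containing a feasible hypothesis, they prove $G=O(d\log(1/\gamma))$, which has a better dependence on $\gamma$ than our bound. That result uses a min-max optimizer over $\cH$. The last remark of Appendix~\ref{app:lower} shows that, for general losses of bounded pseudo-dimension, a weighted oracle alone cannot achieve this dependence.

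\paragraph{Boosting and bagging.}
When every $\mathcal D_t$ is a point mass, our problem is close to weak-to-strong learning. Its optimal sample complexity is due to Larsen and Ritzert~\cite{lr}; see also~\cite{dlz}. There, one example reveals a constraint exactly, so only one budget is involved. Filtering goes back to Schapire~\cite{schapire}, and recursive sample reuse removes logarithms in the work of Simon and Hanneke~\cite{simon,hanneke}. Our comparison of retained and omitted proxies is the half-sample Rademacher argument of Hanneke and Shaeiri~\cite[Lemma 7]{hs}. Related leave-one-out analyses appear in~\cite{montasser,mqz}. We also use logistic boosting weights~\cite{css} and an elementary inequality of Rosenthal--Burkholder type~\cite{burkholder}. Our contribution is the pair of reductions that exchange one budget for the other, and their combination across scales.

\paragraph{Adaptive allocation.}
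Multi-distribution learning allocates examples among $n$ given distributions and needs $\widetilde\Theta((d+n)/\gamma^2)$ examples for accuracy $\gamma$~\cite{hjz,peng,zhang}. Its guarantees concern those distributions. Lee and Valiant~\cite{lv} use early stopping to save a logarithmic factor when estimating the fraction of positively biased coins in a population. This corresponds to evaluating one model, and our sequential test rests on the same idea.

\section{Discussion and Open Problems}

Under margin realizability and a Rademacher bound, the proxy complexity and the sample complexity of Aligned-PAC learning are now determined up to constants, and one oracle-based learner attains both. As in~\cite{source}, the guarantee concerns the expected loss of a randomized ensemble and the requirements represented by $\cT$.

\paragraph{Deterministic budgets at high confidence.}
The additive dependence on $\log(1/\delta)$ is proved for expected budgets. We have not shown that it holds for deterministic budgets as $\delta\to0$.

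\paragraph{A practical algorithm.}
Our constants are large, as is the exponent of the logarithm in the number of oracle calls. It would be useful to attain both budgets with a single boosting loop.

\paragraph{Conflicting requirements.}
If no ensemble meets all requirements, violated proxies need not be rare. The optimal pair of budgets in that setting is not addressed here.

\appendix
\section{Tools for the Analysis}\label{app:tools}

In Appendices~\ref{app:tools}--\ref{app:bag}, $C$ denotes a universal constant that may change between occurrences. It never depends on $a$ or $J$.

\paragraph{Admissible proxies.}
Call $t$ \emph{admissible} if $\ell_t\in\mathcal L$ and $r_t(\pi^*)\le\tau_t-\gamma$. We may add the zero loss to $\mathcal L$, so the \emph{null proxy}, with loss zero and threshold one, is admissible. All proxies in Appendices~\ref{app:tools}--\ref{app:main} are admissible. Write $\widehat v_t$ for $v_t$ with $r_t$ replaced by an average over finitely many examples. Since $\tau_t\ge\rho$, both take values in $[-1,1]$. Moreover,
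\begin{equation}\label{eq:star}
v_t(\pi^*)+\xi+\rho/2\le0.
\end{equation}
If $g_1,\ldots,g_s$ are fixed functions of the form $v_t$ or $\widehat v_t$, then
\begin{equation}\label{eq:rad}
\E_\sigma\sup_\pi\sum_i\sigma_ig_i(\pi)\le\sqrt{ds},\qquad
\E_\sigma\sup_\pi\sum_i\sigma_i[g_i(\pi)]_+\le\sqrt{ds}.
\end{equation}
For the first bound, additive constants contribute zero, the supremum over ensembles equals that over $\cH$, and Jensen's inequality moves the averages over examples outside the supremum. The second follows by the contraction inequality.

\paragraph{The potential.}
The function $\phi$ is convex and nondecreasing, and $\phi(1)=1/5$. For $z\ge1$ and $u\ge0$, we have $\sqrt z\,\psi(u)\le\psi(zu)\le z^4\psi(u)$. Integrating gives
\begin{equation}\label{eq:phi}
z^{3/2}\phi(u)\le\phi(zu)\le z^5\phi(u),\qquad
u\psi(u)/5\le\phi(u)\le u\psi(u)\le u^2.
\end{equation}
For $s,y\ge0$, also $\phi(s+y)-\phi(s)\le y\psi(s+y)\le16y(\psi(s)+\psi(y))$. Hence, for $Y_j\ge0$ with partial sums $S_j$ and $S_0=0$,
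\begin{equation}\label{eq:telescope}
\phi(S_k)\le\sum_{j=1}^k\bigl(16\,Y_j\psi(S_{j-1})+80\,\phi(Y_j)\bigr).
\end{equation}

\paragraph{Penalties.}
A \emph{penalty} is a finite sum $F(\pi)=\sum_ic_i[g_i(\pi)]_+$, where $c_i>0$ and $g_i=\widehat v_{t_i}-o_i$ with an offset $o_i\in[0,1/4]$. It is convex and nonnegative. Its \emph{mass} and \emph{benchmark} are
\[
|F|=\sum_ic_i,\qquad F^*=\sum_ic_i\bigl[g_i(\pi^*)+\xi+\rho/2\bigr]_+.
\]
Both are additive and positively homogeneous in $F$. The benchmark appears only in the analysis.

\begin{lemma}[Minimizing a penalty]\label{lem:solve}
Given $F$ and $\epsilon>0$, we can find an ensemble with $F(\pi)\le F^*+\epsilon$ using $O(\rho^{-2}\log(2+|F|/\epsilon))$ oracle calls and no new data.
\end{lemma}
\begin{proof}
If $F$ is the empty sum, any ensemble will do. Otherwise, set $y_i=g_i+\rho/4\in[-2,2]$, $\eta=\rho/16$, $\beta=1/(2+|F|/\epsilon)$, and $B=\lceil64\rho^{-2}\log(1/\beta)\rceil$. Given $h_1,\ldots,h_s$, let
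\[
z_i=\beta\exp\Bigl(\eta\sum_{j\le s}y_i(h_j)\Bigr),\qquad
p_i=\frac{z_i}{1+z_i},\qquad \Psi_s=\sum_ic_i\log(1+z_i).
\]
Obtain $h_{s+1}$ from the oracle, spreading weight proportional to $c_ip_i$ evenly over the examples in $g_i$. Using $e^z-1\le z+z^2$ for $|z|\le1$ and Equation~\ref{eq:oracle},
\[
\Psi_{s+1}-\Psi_s\le\sum_ic_ip_i\bigl(e^{\eta y_i(h_{s+1})}-1\bigr)
\le\eta\sum_ic_ip_i\bigl(y_i(\pi^*)+\xi+4\eta\bigr)\le\eta F^*.
\]
Let $\pi$ be uniform on $h_1,\ldots,h_B$. Since $\eta B\rho/4\ge\log(1/\beta)$ and $\log(1+e^z)\ge[z]_+$, we have $\Psi_B\ge\eta BF(\pi)$. The claim follows from $\Psi_0\le\beta|F|\le\epsilon$ and $\eta B\ge1$.
\end{proof}

\paragraph{A sequential test.}
Fix ensembles $\pi_i$ and weights $q_i\ge0$ with $\sum_iq_i\le1$, and put $U(t)=\sum_iq_i[v_t(\pi_i)]_+$. The test has parameters $y\in(0,1]$ and an integer $L\ge0$. It reads up to $L$ blocks of $\lceil17/y^2\rceil$ examples from $t$. After each block, it computes $\widehat U=\sum_iq_i[\widehat v_t(\pi_i)]_+$ from all examples read so far, and dismisses $t$ if $\widehat U<3y/4$. A proxy that is never dismissed is \emph{flagged}.

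\begin{lemma}[Sequential test]\label{lem:test}
If $U(t)\ge y$, then $t$ is flagged with probability at least $2/3$. If $U(t)\le y/2$, it is flagged with probability at most $4^{-L}$, and the expected number of blocks is at most $4/3$.
\end{lemma}
\begin{proof}
We have $|\widehat U-U|\le\sum_iq_i|\widehat v_t(\pi_i)-v_t(\pi_i)|$. With $k$ examples, convexity and Hoeffding's lemma give $\E e^{\theta|\widehat U-U|}\le2e^{\theta^2/(8k)}$ for $\theta>0$. After $l\ge1$ blocks, therefore,
\[
\Prb(|\widehat U-U|\ge y/4)\le2e^{-17l/8}\le4^{-l}.
\]
Summing over $l$ proves the first claim. In the second case, surviving $l$ blocks has probability at most $4^{-l}$.
\end{proof}

\paragraph{Levels.}
Given $b,\epsilon>0$ with $\epsilon<\phi(1/b)$, define $u_0$ by $\phi(u_0)=\epsilon$, and let $\Gamma=\{2^iu_0:i\ge0,\ 2^iu_0\le1/b\}$. For $u\in\Gamma$, set
\[
w_u=\min\{u,1/u\}^{1/8},\qquad
n_u=\left\lceil\frac{Kd\,\phi(u)}{\epsilon(ub)^2w_u^2}\right\rceil,\qquad
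k_u=\left\lceil\frac{K}{(ub)^2w_u^2}\right\rceil.
\]
Here $K\ge17$ is a universal constant, chosen in Lemma~\ref{lem:flag}. The quantities being rounded are at least one. Since $\phi(u)\le\min\{u^5,u^{3/2}\}$, the sums over $\Gamma$ of $w_u$, $\phi(u)/(uw_u)^2$, and $\phi(u)/(uw_u)^4$ are bounded by absolute constants. Thus
\begin{equation}\label{eq:levels}
\sum_un_u\le\frac{Cd}{b^2\epsilon},\qquad
\sum_un_uk_u\le\frac{Cd}{b^4\epsilon},\qquad
\sum_u\phi(u)\le\sum_u\frac{\psi(u)}b\le\frac C{b^2}.
\end{equation}

The following definition makes Equation~\ref{eq:overheads} precise and serves as the induction hypothesis.

\begin{definition}\label{def:learner}
An \emph{$(A,M)$-learner for $(b,\epsilon)$} takes any penalty $F$ and access to any distribution $\cQ$ on admissible proxies, and has three properties.
\begin{enumerate}
\item It first draws an integer $N$ from a law that depends on neither $F$ nor $\cQ$, with $\E N\le Ad/(b^2\epsilon)$. It then receives $N$ independent proxies from $\cQ$.
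\item Its output satisfies $\E[\Phi_b(\pi;\cQ)+F(\pi)]\le F^*+\epsilon$.
\item Its expected number of examples is at most $M\dfrac{d}{b^4\epsilon}\Bigl(1+\dfrac{F^*}\epsilon\Bigr)$.
\end{enumerate}
\end{definition}

Call $(b,\epsilon)$ \emph{trivial} if $\phi(1/b)\le\epsilon/2$. Every ensemble then has $\Phi_b\le\epsilon/2$, so Lemma~\ref{lem:solve} gives a $(0,0)$-learner. A nontrivial pair has $b^2\epsilon<2$.

\section{Analysis of the Fixed-Allocation Baseline}\label{app:base}

We use the disambiguation theorem of Alon, Hanneke, Holzman, and Moran~\cite{ahhm}, in the same way as~\cite{dhs}. It states that, for a class of partial binary functions of VC dimension $V$ on $s\ge2$ points, there is a family $\mathcal C$ of total binary functions with $\log|\mathcal C|\le C(V+1)\log^2s$ that contains an extension of each partial function.

\begin{lemma}[Baseline]\label{lem:base}
For every nontrivial $(b,\epsilon)$, there is an $(A,M)$-learner with $A,M\le C\log^4(6d/(b^2\epsilon))$. It applies Lemma~\ref{lem:solve} once, with accuracy $\epsilon/C$, to $F$ plus a penalty of mass at most $C/b^2$.
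\end{lemma}
\begin{proof}
It suffices to assume $\epsilon<\phi(1/b)$ and obtain $F^*+C\epsilon$ in Definition~\ref{def:learner}, since we can then divide $\epsilon$ by a constant. Put $\Lambda=\lceil\log^2(3d/(b^2\epsilon))\rceil$. For each $u\in\Gamma$, draw $\Lambda n_u$ proxies with $\Lambda k_u$ examples each, giving functions $\widehat v_{u,i}$. Define
\[
G(\pi)=\sum_{u\in\Gamma}\frac{512\,\phi(u)}{ub}\cdot\frac1{\Lambda n_u}\sum_{i=1}^{\Lambda n_u}\bigl[\widehat v_{u,i}(\pi)-ub/4\bigr]_+.
\]
Equation~\ref{eq:levels} bounds the budgets and the mass. We show that $\E\sup_\pi(\Phi_b-G)$ and $\E G^*$ are at most $C\epsilon$. Applying Lemma~\ref{lem:solve} to $F+G$ then finishes the proof.

Fix $u$, and write $y=ub$, $s=\Lambda n_u$, and $k=\Lambda k_u$. Associate with $\pi$ the partial function that equals one when $\widehat v(\pi)>3y/4$ and zero when $\widehat v(\pi)\le y/2$. Shattering $V$ points implies $Vy/8\le\sqrt{dV}$ by Equation~\ref{eq:rad}, so $V\le64d/y^2$. We claim that
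\begin{equation}\label{eq:relative}
\E\sup_\pi\Bigl\{\Prb\bigl(\widehat v(\pi)>3y/4\bigr)-\frac2s\sum_{i=1}^s\mathbf 1[\widehat v_{u,i}(\pi)>y/2]\Bigr\}
\le\frac{Cd\log^2(2s)}{y^2s}\le\frac{C\epsilon w_u^2}{\phi(u)}.
\end{equation}
To see this, replace the probability by an average over an independent second sample. Disambiguate on the $2s$ points, and randomly swap the two points $z_i,z_i'$ in each pair. The left side is at most $s^{-1}\E\max_{f\in\mathcal C}X_f$, where $X_f=\sum_i(f(z_i')-2f(z_i))$. Since $e^{1/4}+e^{-1/2}\le2$, we have $\E e^{X_f/4}\le1$ over the swaps. Hence $\E\max_fX_f\le4\log|\mathcal C|$. The last inequality in Equation~\ref{eq:relative} uses $\log^2(2s)\le C\Lambda$.

Equation~\ref{eq:phi} gives
\[
\Phi_b(\pi;\cQ)\le\epsilon+32\sum_u\phi(u)\Prb(v_t(\pi)\ge ub).
\]
By Hoeffding's inequality, $\Prb(v_t(\pi)\ge y)\le2\Prb(\widehat v(\pi)>3y/4)$. Also, $\mathbf 1[z>y/2]\le(4/y)[z-y/4]_+$. Summing Equation~\ref{eq:relative} with weights $64\phi(u)$ therefore gives $\E\sup_\pi(\Phi_b-G)\le C\epsilon$.

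Finally, Equation~\ref{eq:star} and $ky^2\ge17\Lambda$ imply
\[
\E\bigl[\widehat v(\pi^*)+\xi+\rho/2-y/4\bigr]_+\le\int_{y/4}^\infty e^{-2kz^2}dz\le ye^{-\Lambda}.
\]
Thus $\E G^*\le512e^{-\Lambda}\sum_u\phi(u)\le C\epsilon$.
\end{proof}

\section{Analysis of Filtering}\label{app:filter}

We first build a penalty that represents the proxies on which earlier ensembles perform poorly.

\begin{lemma}[Penalty from flagged proxies]\label{lem:flag}
Let $\epsilon<\phi(1/b)$, let $U$ be as in Lemma~\ref{lem:test}, and put
\[
S(t)=U(t)/b,\qquad P=\E_{t\sim\cQ}\phi(S(t)),\qquad
W(\pi)=\frac1b\E_{t\sim\cQ}\psi(S(t))[v_t(\pi)]_+.
\]
We can construct a random penalty $G$ of mass at most $C/b^2$ such that
\[
\E\sup_\pi\bigl(W(\pi)-G(\pi)\bigr)\le\frac{P+\epsilon}{128},\qquad
\E G^*\le\frac{P+\epsilon}{128}.
\]
For a universal $C_0$, the construction uses a fixed number of proxies, at most $C_0d/(b^2\epsilon)$, and at most $C_0d(1+P/\epsilon)/(b^4\epsilon)$ examples in expectation.
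\end{lemma}
\begin{proof}
For each $u\in\Gamma$, draw $n_u$ proxies and test them with $y=ub$ and $L_u=\lceil\log_4(\phi(u)/\epsilon)\rceil$. For each flagged proxy, form $\widehat v_{u,i}$ from $k_u$ new examples. Set
\[
G(\pi)=\frac{24}b\sum_{u\in\Gamma}\frac{\psi(u)}{n_u}\sum_{i\text{ flagged}}[\widehat v_{u,i}(\pi)]_+.
\]

\emph{Budgets.} Markov's inequality gives $\Prb(S>u/2)\le32P/\phi(u)$. By Lemma~\ref{lem:test}, the probability of a flag at level $u$ is
\[
p_u\le(32P+\epsilon)/\phi(u).
\]
Since $L_u\le\phi(u)/\epsilon$, a test reads at most $4/3+32P/\epsilon$ blocks in expectation. Each block has at most $k_u$ examples. Equation~\ref{eq:levels} now bounds the budgets and the mass.

\emph{Comparison with $W$.} Given $t$, let $u$ be the largest level not exceeding $S(t)$, or $u_0$ if there is none. Then $\psi(S(t))\le16\psi(u)$. Also, $t$ is flagged at this level with probability at least $2/3$; for $u_0$ this holds because $L_{u_0}=0$. Consequently,
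\[
\psi(S(t))\le24\sum_u\psi(u)\Prb(\text{flag at level }u\mid t).
\]
Given $t$, the new examples are independent of the flag. Jensen's inequality therefore gives $W(\pi)\le\E G(\pi)$ for every fixed $\pi$. Symmetrize at each level, and apply Equation~\ref{eq:rad} to the flagged proxies, whose expected number is $n_up_u$. Using $\psi(u)\le5\phi(u)/u$, we obtain
\[
\E\sup_\pi(W-G)\le\frac{48}b\sum_u\psi(u)\sqrt{\frac{dp_u}{n_u}}
\le\frac{240\sqrt{\epsilon(32P+\epsilon)}}{\sqrt K}\sum_uw_u.
\]

\emph{Benchmark.} By Equation~\ref{eq:star}, the conditional mean of $[\widehat v_{u,i}(\pi^*)+\xi+\rho/2]_+$ for a flagged proxy is at most $k_u^{-1/2}$. Hence
\[
\E G^*\le\frac{24}b\sum_u\frac{\psi(u)p_u}{\sqrt{k_u}}\le\frac{120(32P+\epsilon)}{\sqrt K}\sum_uw_u.
\]
Both claims follow for a sufficiently large universal $K$.
\end{proof}

\begin{lemma}[Filtering]\label{lem:filter}
Let $\epsilon<\phi(1/b)$ and let $a\ge1$ be an integer. From an $(A,M)$-learner for $(ab,\epsilon/(320a))$, called $a$ times, we obtain a learner for $(b,\epsilon)$ with overheads
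\[
\bigl(C_0a+320A,\ \ 2C_0a+960M/a^2\bigr).
\]
\end{lemma}
\begin{proof}
For $j=1,\ldots,a$, apply Lemma~\ref{lem:flag}, with new proxies, to
\[
S_{j-1}(t)=\frac1{ab}\sum_{i<j}[v_t(\pi_i)]_+.
\]
Write $P_{j-1}$, $W_j$, and $G_j$ for the corresponding objects. Obtain $\pi_j$ by running the given learner, again with new proxies, on
\[
F_j=\frac{F+32G_j}{160a}.
\]
Return the average $\bar\pi$ of $\pi_1,\ldots,\pi_a$. Define $S_a$ and $P_a$ in the same way. Then $\Phi_b(\bar\pi;\cQ)\le P_a$, and $P_j\le P_a$ for all $j$.

\emph{Accuracy.} Equation~\ref{eq:telescope}, with $Y_j=[v_t(\pi_j)]_+/(ab)$, and convexity of $F$ give
\[
2P_a+F(\bar\pi)\le\frac1a\sum_{j=1}^a\Bigl(32(W_j-G_j)(\pi_j)+160a\bigl(\Phi_{ab}(\pi_j;\cQ)+F_j(\pi_j)\bigr)\Bigr).
\]
Apply Lemma~\ref{lem:flag} conditional on the earlier rounds, and the learner's guarantee conditional also on $G_j$. This yields
\[
2\E P_a+\E F(\bar\pi)\le\frac{\E P_a+\epsilon}4+F^*+\frac{\E P_a+\epsilon}4+\frac\epsilon2.
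\]
Since $P_a$ is bounded, we may rearrange to get $\E[P_a+F(\bar\pi)]\le F^*+\epsilon$.

\emph{Budgets.} The numbers of proxies for all $a$ calls can be drawn at the start. Their expected sum is at most $320Ad/(b^2\epsilon)$, and the penalties use at most $C_0ad/(b^2\epsilon)$ more. Since $F\ge0$, we have $\E P_a\le F^*+\epsilon$. It follows that
\[
\E\Bigl(1+\frac{P_{j-1}}\epsilon\Bigr)\le2\Bigl(1+\frac{F^*}\epsilon\Bigr),\qquad
\E\Bigl(1+\frac{F_j^*}{\epsilon/(320a)}\Bigr)\le3\Bigl(1+\frac{F^*}\epsilon\Bigr).
\]
The penalties thus contribute $2C_0a$ to the example overhead, and the calls contribute $a\cdot3\cdot320M/a^3$.
\end{proof}

\section{Analysis of Bagging}\label{app:bag}

\begin{lemma}[Bagging]\label{lem:bag}
There is a universal $C_1\ge1$ with the following property. Let $(b,\epsilon)$ be nontrivial and let $J\ge4$ be an integer. From an $(A,M)$-learner for $(b,\epsilon/(2C_1))$, called $J$ times, we obtain a learner for $(b,\epsilon)$ with overheads
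\[
\bigl(2C_1+4+2C_1A/\sqrt J,\ \ 4C_1JM\bigr).
\]
\end{lemma}
\begin{proof}
\emph{Construction.} Put $\lambda=J^{-1/2}$ and $n_0=\lceil2C_1d/(b^2\epsilon)\rceil$. Choose a pool size $n$ with $\Prb(n=n_0+i)=2^{-i-1}$ for $i\ge0$, and draw $t_1,\ldots,t_n$ from $\cQ$. For a set $I$ of indices, let
\[
\cQ_I=\lambda\cQ+(1-\lambda)\operatorname{Unif}(t_i:i\in I),
\]
where the second component is the null proxy if $I$ is empty.

Independently of the pool, draw the size $N$ requested by the given learner, toss $N$ coins of bias $\lambda$, and draw one proxy from $\cQ$ for each head. Denote these shared data by $\omega$. A \emph{run on $I$} fills the positions of the tails by independent draws from the second component of $\cQ_I$. It then executes the given learner, conditional on $N$, with penalty $F/C_1$ and fresh examples. Call its output $\pi_I$.

We perform $J$ runs on independent uniform subsets of $[n]$ and return the average $\bar\pi$ of their outputs $\pi_1,\ldots,\pi_J$. Given the pool and $\omega$, the runs are independent and identically distributed. Given the pool and its own subset $I$, each run is an ordinary execution of the learner on $\cQ_I$. We use both descriptions.

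\emph{From $J$ runs to their mean.} Condition on the pool, on $\omega$, and on an independent test proxy $t\sim\cQ$. Let $Y_j=[v_t(\pi_j)]_+/(Jb)$, $S=\sum_jY_j$, and let $\nu$ be the conditional mean of $S$. Equations~\ref{eq:telescope} and~\ref{eq:phi} and independence give, conditionally,
\[
\E\phi(S)\le16\nu\E\psi(S)+80\lambda\E\phi(v_t(\pi_1)/b).
\]
Separating the cases $S\ge160\nu$ and $S<160\nu$ shows that $16\nu\psi(S)\le\phi(S)/2+C\phi(\nu)$.

Let $H(s)$ be the expectation of $\Phi_b(\pi_I;\cQ_I)$ when the pool has size $s$ and $I$ is a uniform subset of $[s]$. Rearrange the conditional inequality and remove the conditioning. Since $v_t(\bar\pi)/b\le S$ and $\lambda\cQ\le\cQ_I$,
\begin{equation}\label{eq:runs}
\E\Phi_b(\bar\pi;\cQ)\le160\E H(n)+C\E\phi(\nu).
\end{equation}

\emph{Leave-one-out.} This step follows the half-sample argument of~\cite{hs}. Fix $n$, put $s=n+1$, and name the test proxy $t_s$. Condition on $t_1,\ldots,t_s$ and $\omega$. For a uniform subset $I$ of $[s]$, define
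\[
\mathrm{out}_i=\E\bigl[[v_{t_i}(\pi_I)]_+\bigm|i\notin I\bigr],\qquad
\mathrm{in}_i=\E\bigl[[v_{t_i}(\pi_I)]_+\bigm|i\in I\bigr].
\]
Thus $\nu=\mathrm{out}_s/b$. Set $\sigma_i=1$ for $i\notin I$ and $\sigma_i=-1$ otherwise. For every fixed $R\subseteq[s]$, Equation~\ref{eq:rad} gives
\[
\sum_{i\in R}(\mathrm{out}_i-\mathrm{in}_i)=2\E\sum_{i\in R}\sigma_i[v_{t_i}(\pi_I)]_+\le2\sqrt{d|R|}.
\]
The $k$th largest difference is therefore at most $2\sqrt{d/k}$, and
\[
\sum_i\phi\Bigl(\frac{\mathrm{out}_i-\mathrm{in}_i}b\Bigr)
\le\frac{4d}{b^2}\int_0^\infty\min\{z^{-3/4},z^{-5/2}\}\,dz\le\frac{19d}{b^2}.
\]
By Jensen's inequality and $1-\lambda\ge1/2$,
\[
\frac1s\sum_i\phi(\mathrm{in}_i/b)\le\frac2s\E\sum_{i\in I}\phi(v_{t_i}(\pi_I)/b)\le4\E\Phi_b(\pi_I;\cQ_I).
\]
The law of a run depends on the pool only through the multiset $(t_i)_{i\in I}$, and $\omega$ is independent of $t_1,\ldots,t_s$. After removing the conditioning, the variables $\mathrm{out}_i$ are therefore identically distributed. Using $\phi(y+z)\le32(\phi(y)+\phi(z))$, we conclude that
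\[
\E[\phi(\nu)\mid n]\le32\Bigl(\frac{19d}{b^2n_0}+4H(n+1)\Bigr).
\]
The law of $n$ satisfies $\Prb(n+1=s)\le2\Prb(n=s)$ for all $s$, so $\E H(n+1)\le2\E H(n)$. Equation~\ref{eq:runs} becomes
\[
\E\Phi_b(\bar\pi;\cQ)\le C_1\Bigl(\E H(n)+\frac d{b^2n_0}\Bigr).
\]
The constant in this inequality does not depend on $J$, $n_0$, or the learner being run. We take it as the definition of $C_1$.

\emph{Accuracy and budgets.} Apply convexity of $F$ and the given learner's guarantee on $\cQ_I$, with $I$ uniform in $[n]$:
\[
\E[\Phi_b(\bar\pi;\cQ)+F(\bar\pi)]
\le C_1\E\Bigl[\Phi_b(\pi_I;\cQ_I)+\frac{F(\pi_I)}{C_1}\Bigr]+\frac\epsilon2\le F^*+\epsilon.
\]
The number of draws from $\cQ$ is $n$ plus the number of heads. It is determined at the start and has mean $n_0+1+\lambda\E N$. Together with $b^2\epsilon<2$, this gives the proxy overhead. Each of the $J$ runs uses at most $2C_1Md(1+2F^*/\epsilon)/(b^4\epsilon)$ examples in expectation.
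\end{proof}

\section{Proof of the Learning Guarantee}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Recursion.} Fix the universal integers $J=\lceil(1280C_1)^2\rceil$ and $a=\lceil7680C_1J\rceil$. Let $(b,e)$ be a nontrivial pair. Then $e/(2C_1)<\phi(1/b)$, so Lemmas~\ref{lem:filter} and~\ref{lem:bag} can be composed. They turn an $(A,M)$-learner for $(ab,e/(640C_1a))$ into a learner for $(b,e)$ with overheads
\[
\begin{aligned}
2C_1+4+2C_1(C_0a+320A)/\sqrt J&\le C_2+A/2,\\
4C_1J(2C_0a+960M/a^2)&\le C_2+M/2,
\end{aligned}
\]
where $C_2$ is universal. The quantity $d/(b^2e)$ does not increase when we pass to the inner pair.

Fix $R\ge2$ and consider all pairs with $d/(b^2e)\le R$. Start from Lemma~\ref{lem:base}, and use the $(0,0)$-learner at trivial pairs. By induction on $l$, every such pair has a learner whose overheads are at most $2C_2+2^{-l}C\log^4R$ and which applies Lemma~\ref{lem:solve} at most $(Ja)^l$ times. For some $l=O(\log\log(3R))$, both overheads are universal constants.

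To count oracle calls, follow the ratio of penalty mass to accuracy, starting from $F=0$. Bagging doubles this ratio. Filtering doubles it and adds $O(R)$. The ratio at each application of Lemma~\ref{lem:solve} is thus $O(4^lR)$, and there are $O(\rho^{-2}\log^CR)$ calls in total.

\emph{One candidate.} Run this learner on $\cT$ with $F=0$, $b=\rho/8$, $e=\epsilon/1000$, and $R=d/(b^2e)$. It uses $O(d/(\epsilon\rho^2))$ proxies and $O(d/(\epsilon\rho^4))$ examples in expectation. Call its output \emph{good} if $\Prb_t(v_t(\pi)>\rho/8)\le\epsilon/100$, and \emph{bad} if $\Prb_t(v_t(\pi)>\rho/4)>\epsilon$. An output that is not bad satisfies the theorem. Since $\Prb_t(v_t(\pi)>b)\le5\Phi_b(\pi;\cT)$, Markov's inequality shows that the output is good with probability at least $1/2$.

\emph{Confidence.} In attempt $j=1,2,\ldots$, train an independent candidate and draw $N_j=\lceil12\epsilon^{-1}\log(2^j/\delta)\rceil$ new proxies. Test each with $U=[v_t(\pi)]_+$, $y=\rho/4$, and $L=\lceil\log_4(100/\epsilon)\rceil$. Stop and reject if the tests require more than $30N_j$ blocks. Otherwise, return the candidate if at most $\epsilon N_j/3$ proxies are flagged.

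Without the block limit, a bad candidate has flag probability at least $2\epsilon/3$. By the Chernoff bound, it is returned with probability at most $e^{-\epsilon N_j/12}\le2^{-j}\delta$. The total failure probability is at most $\delta$.

A good candidate has flag probability at most $\epsilon/50$, and its tests read at most $4/3+L\epsilon/100\le3$ blocks on average. By Markov's inequality, it is rejected with probability at most $3/50+1/10<1/2$. Attempt $j$ is therefore reached with probability at most $(3/4)^{j-1}$. Its validation uses $N_j$ proxies and $O(N_j/\rho^2)$ examples. Summing over $j$ proves the stated budgets.
\end{proof}

\section{Lower Bounds for Learning}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Instances.} Put $\kappa=8\gamma\le1/4$, $\alpha=100\epsilon\le1/2$, $N=\lfloor d/(4\gamma^2)\rfloor$, and $\cH=\{-\kappa,\kappa\}^N$. Examples are bits. All thresholds equal $1/2-\gamma$, and the losses are
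\[
\ell_{j,e}(h,x)=\frac{1+eh_j}4+\frac x2,\qquad j\in[N],\ e\in\{-1,1\}.
\]
If $s_j$ of $s$ given pairs use coordinate $j$, the left side of Equation~\ref{eq:capacity} is at most $(\kappa/4)\sum_j\sqrt{s_j}\le2\gamma\sqrt{Ns}\le\sqrt{ds}$. The minimizers of a weighted population loss do not depend on the example distributions, so an exact population oracle with fixed tie-breaking reveals nothing.

For $\theta\in\{-1,0,1\}^N$, define $\cT_\theta$ as follows. Draw $(j,e)$ uniformly. If $e=-\theta_j$, make the proxy \emph{active} with probability $\alpha$. All other proxies are \emph{decoys}. Examples are $\operatorname{Bern}(1/2)$ for active proxies and $\operatorname{Bern}(1/2-\kappa)$ for decoys. Any $h$ with $h_j=\kappa\theta_j$ whenever $\theta_j\ne0$ has risk at most $1/2-2\gamma$ on every proxy, so Equation~\ref{eq:real} holds.

Given the output $\pi$, let $\widehat\theta_j=1$ if $\E_{h\sim\pi}h_j>0$, and $\widehat\theta_j=-1$ otherwise. Let $X$ count the coordinates with $\theta_j\ne0$ and $\widehat\theta_j\ne\theta_j$. Active proxies on these coordinates are violated, and their total mass is $\alpha X/(2N)$. Success therefore implies $X\le N/50$. In particular, $\E X\le N/25$ for every $\theta$.

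\emph{Information per unit of budget.} We may assume that the budget under consideration has finite expectation. Let $P_\theta$ be the law of the transcript. Suppose $\theta'$ is obtained from $\theta$ by making a set $R$ of zero coordinates nonzero. The learner's decisions cancel in the likelihood ratio, so
\[
D_{\mathrm{KL}}(P_\theta\Vert P_{\theta'})=\E\nolimits_\theta\sum_i-\log(1-\alpha+\alpha Z_i).
\]
The sum is over drawn proxies with $j\in R$ and $e=-\theta'_j$, all of which are decoys under $\theta$. Here $Z_i$ is the likelihood ratio of $\operatorname{Bern}(1/2)$ to $\operatorname{Bern}(1/2-\kappa)$ on the observed examples of proxy $i$. We bound this sum in three ways.

First, each term is at most $-\log(1-\alpha)\le2\alpha$.

Second, concavity of the logarithm bounds each term by $-\alpha\log Z_i$. One example has relative entropy at most $4\kappa^2$. By Wald's identity, the expected sum is at most $4\alpha\kappa^2$ times the expected number of examples from these proxies.

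Third, suppose that a proxy receives one batch of size $k$, and condition on the preceding history. Then $\E Z_i=1$ and $\operatorname{Var}Z_i\le e^z-1$, where $z=6\kappa^2k$. The inequality $-\log(1+y)\le-y+y^2/(1+y)$, together with the first bound, shows that its term has mean at most
\[
\min\{2\alpha,\ 2\alpha^2(e^z-1)\}\le\frac{2\alpha z}{\log(1/\alpha)}.
\]
For $z\ge\log(1/\alpha)$ this follows from the first entry of the minimum. For smaller $z$, it follows from the second entry and convexity of $e^z$.

In each case, the relative entropy is at most $\zeta$ times the expected budget spent on coordinates in $R$ under $\theta$. The value of $\zeta$ is $2\alpha$ for proxies, $4\alpha\kappa^2$ for examples, and $12\alpha\kappa^2/\log(1/\alpha)$ for the examples of a one-batch learner. Let $B$ be the corresponding worst-case expected budget. It remains to prove $\zeta B=\Omega(N+\log(1/\delta))$.

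\emph{Dimension term.} Draw $\theta$ uniformly, and let $B_j$ be the expected budget spent on coordinate $j$ conditional on $\theta_j=0$. Then $\sum_jB_j\le3B$. Compare each of $\theta_j=\pm1$ with $\theta_j=0$, keeping the other coordinates fixed. Pinsker's and Jensen's inequalities give
\[
\frac N{25}\ge\E X\ge\frac13\sum_{j=1}^N\Bigl(1-\sqrt{2\zeta B_j}\Bigr)\ge\frac N3\Bigl(1-\sqrt{6\zeta B/N}\Bigr).
\]
Hence $\zeta B\ge N/8$.

\emph{Confidence term.} Under $\theta=0$, there is a sign $e$ such that, with probability at least $1/2$, at least half of the $\widehat\theta_j$ equal $e$. Under $\theta'=(-e,\ldots,-e)$, this event is a failure and has probability at most $\delta$. Data processing gives
\[
\zeta B\ge\tfrac12\log(1/\delta)-\log2\ge\tfrac14\log(1/\delta).\qedhere
\]
\end{proof}

\paragraph{Classes of bounded pseudo-dimension.}
For $\kappa<1/40$ and integer $d\ge C\log(1/\kappa)$, da Cunha, Larsen, and Zou~\cite{dlz} construct $\cH\subseteq\{-1,1\}^N$ of VC dimension at most $d$, with $N=\Omega(d/\kappa^2)$, such that every sign vector $\theta$ has some $f\in\operatorname{conv}\cH$ with $\theta_jf_j\ge\kappa$ for all $j$. Thus $\max_{f\in\operatorname{conv}\cH}\langle q,f\rangle\ge\kappa\|q\|_1$ for every $q$, and by separation $\operatorname{conv}\cH$ contains $[-\kappa,\kappa]^N$. With this class, the losses above have pseudo-dimension at most $d$, an ensemble satisfies Equation~\ref{eq:real}, and the rest of the proof is unchanged.

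We may also add the mean of that ensemble to $\cH$, so that a single hypothesis is feasible. This raises the pseudo-dimension by at most one, and an exact weighted oracle can still always answer from the original class. The lower bounds therefore persist for learners that access $\cH$ only through the oracle.

\end{document}
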